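# Active Constraints in Bayesian Optimization with Rough Priors

Claude

*Autonomous unpublished manuscript*

## Abstract

Decoupled constrained *Bayesian optimization* (BO) saves evaluations by neglecting constraints that are inactive at the optimal solution. We ask which constraints can be active when the objective and the constraints are drawn from independent Gaussian process priors. We give a complete answer in every dimension, for any combination of squared exponential kernels and Matérn kernels of smoothness $\nu\neq1$. Call a function *rough* if $\nu<1$. If the objective is rough, then almost surely no constraint is active. Otherwise, the possible active sets are exactly the single rough constraints and the sets of at most $d$ smooth constraints.

This yields a dichotomy for decoupled queries. With a rough objective, the UCB-D algorithm evaluates constraints, and selects infeasible inputs, only polylogarithmically often. With a smooth objective, every algorithm that evaluates constraints so rarely has nearly linear regret with constant probability. For rough priors we also prove a power-law bound on the probability that a constraint is nearly active. The exponent is exactly $1/3$ for two exponential kernels on an interval.

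## 1 Introduction

Many design problems require maximizing an expensive black-box function subject to expensive black-box constraints. BO models each function with a *Gaussian process* (GP) and uses the posterior to choose the next experiment. In the *decoupled* setting, the learner also chooses which function to evaluate (Gelbart et al., 2014; Hernández-Lobato et al., 2016).

Nguyen et al. (2024) propose the UCB-D algorithm for this setting. For a set $\mathcal F$ of unknown functions, they bound its regret by $\tilde O(\sqrt{|\mathcal F|T\gamma_T})$, where $\gamma_T$ is the maximum information gain. Their three synthetic problems have zero, one and two constraints active at the optimal solution, and UCB-D is seen to spend few evaluations on the inactive ones. Wang Lin et al. (2025) likewise design decoupled methods around the premise that few constraints bind.

However, the existing analyses do not say which constraints bind under the priors they assume. Zhang et al. (2023) combine independent GP priors with an additional assumption that every constraint has positive slack at the optimum. The bounds of Xu et al. (2023) and Nguyen et al. (2024) avoid this assumption, but allow the cumulative constraint violation to grow at least as fast as $\sqrt T$. Zhou and Ji (2022) study a weaker notion in which violations can cancel across iterations. To our knowledge, the following question has not been studied: *under a GP prior, which sets of constraints can be active, and hence need sustained evaluation?*

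In this paper, we show that the answer is determined by the smoothness of the priors. Sec. 3.1 classifies the possible active sets. In particular, within our family of priors, strict feasibility of the optimum holds almost surely if and only if the objective is rough. Sec. 3.2 bounds the probability of a nearly active constraint. Sec. 3.3 deduces that, for a rough objective, UCB-D has polylogarithmic cumulative violation and meets the unconstrained GP-UCB regret bound up to an additive polylogarithmic term. Sec. 3.4 proves a converse for all algorithms, and Sec. 4 computes an exact exponent.

Our main argument compares a sample path with many locally modified copies of it. This principle is familiar from the pattern theorem of Kesten (1963), and Ding and Gwynne (2023) use a version with Cameron–Martin bump functions to study random metrics. Our contribution to the method is a family of modifications that control a constrained optimum, even when the functions have different smoothness.

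## 2 Constrained Bayesian Optimization and Gap Definition

Let $\mathcal X=[0,1]^d$, let $\mathcal C$ be a finite nonempty set of constraints, and let $\mathcal F=\{f\}\cup\mathcal C$. For fixed thresholds $\lambda_c\in\mathbb R$, consider

$$f^*\triangleq\max_{x\in\mathcal S}f(x),\qquad \mathcal S\triangleq\{x\in\mathcal X:\ c(x)\ge\lambda_c\ \ \forall c\in\mathcal C\}.$$

At iteration $t$, the learner selects $x_t\in\mathcal X$ and $h_t\in\mathcal F$. It observes $h_t(x_t)$ with independent $\mathcal N(0,\sigma_{h_t}^2)$ noise, where $\sigma_{h_t}>0$. Let $N_h(T)$ be the number of evaluations of $h$ in $T$ iterations.

**Gaussian processes.** The functions $h\in\mathcal F$ are independent centered stationary GPs on $\mathbb R^d$ with kernels $k_h$ and variances in $(0,1]$. Each kernel is either Matérn with smoothness $\nu_h\in(0,\infty)\setminus\{1\}$, or squared exponential, in which case $\nu_h=\infty$. Length-scales are arbitrary. We call $h$ *rough* if $\nu_h<1$ and *smooth* otherwise.

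When $\mathcal S\ne\emptyset$, the optimal solution $x^*$ is almost surely unique. Indeed, a continuous GP on a compact set with nondegenerate increments has a unique maximizer almost surely (Kim and Pollard, 1990, Lemma 2.6), and we may condition on the constraints. The *active set* is

$$\mathcal A\triangleq\{c\in\mathcal C:\ c(x^*)=\lambda_c\}.$$

**Regrets and gaps.** We use the regret of Nguyen et al. (2024),

$$r(x)\triangleq\max\Big\{0,\ f^*-f(x),\ \max_{c\in\mathcal C}(\lambda_c-c(x))\Big\},\qquad R_T\triangleq\sum_{t=1}^Tr(x_t),$$

and define the *gaps*

$$\Delta_c\triangleq\min_{x\in\mathcal X}\max\{r(x),\ |c(x)-\lambda_c|\},\qquad\Delta\triangleq\min_{c\in\mathcal C}\Delta_c .$$

Since $r$ vanishes only at $x^*$, we have $\Delta_c>0$ if and only if $c\notin\mathcal A$. We set all gaps to $\infty$ when $\mathcal S=\emptyset$.

Throughout, $K$ denotes a positive constant that may change between occurrences. It may depend on the model and on auxiliary parameters fixed in a proof.

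## 3 Active Constraints under Gaussian Process Priors

### 3.1 Possible Active Sets

A dimension count suggests that roughness should permit more active constraints. For $\nu<1$, the level sets of $m$ independent Matérn-$\nu$ fields meet with positive probability whenever $m\nu<d$ (Biermé et al., 2009). Nevertheless, the optimum avoids all such intersections with $m\ge2$.

To see why, suppose that two rough constraints are active. Lower the first on a ring of radius about $\rho$ around $x^*$, and raise the second inside the ring. The new optimum is trapped inside, where the second constraint has slack of order $\rho^{\nu}$. The modification has bounded reproducing kernel Hilbert space (RKHS) norm however small $\rho$ is, and the new slack reveals $\rho$. Thus the original problem produces infinitely many distinguishable problems of comparable likelihood, which is possible only on a null event.

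Apps. A and B make this argument rigorous and extend it to mixed smoothness.

**Theorem 3.1.** *Statements (i) and (ii) hold almost surely on $\{\mathcal S\neq\emptyset\}$.*

1. *(i) If $f$ is rough, then $\mathcal A=\emptyset$ and $x^*\in(0,1)^d$.*
2. *(ii) If $f$ is smooth, then either $\mathcal A$ consists of at most $d$ smooth constraints, or $\mathcal A$ is a single rough constraint and $x^*\in(0,1)^d$.*
3. *(iii) Every subset of $\mathcal C$ permitted by (i) and (ii) is the active set with positive probability.*

For example, take $d=100$, a smooth objective, and fifty Matérn-$1/2$ constraints. At most one constraint binds. With Matérn-$3/2$ constraints instead, all fifty bind with positive probability.

### 3.2 Size of the Gap

An inactive constraint may still have a small gap. App. C proves the following quantitative form of Theorem 3.1(i).

**Theorem 3.2.** *If all functions in $\mathcal F$ are rough, there are $K,\theta>0$, independent of the thresholds, such that*

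$$\Pr\{\Delta\le\eta\}\le K\eta^\theta\qquad\forall\eta>0 .$$

### 3.3 Function Query of UCB-D

Let $\mu_{h,t-1}$ and $\sigma_{h,t-1}$ be the posterior mean and standard deviation of $h$. Let $u_{h,t-1}$ and $l_{h,t-1}$ be the confidence bounds $\mu_{h,t-1}\pm\beta_t^{1/2}\sigma_{h,t-1}$.

UCB-D selects $x_t$ by maximizing $u_{f,t-1}$ over

$$\mathcal O_t\triangleq\{x\in\mathcal X:\ u_{c,t-1}(x)\ge\lambda_c\ \ \forall c\in\mathcal C\}.$$

It evaluates a constraint maximizing $\lambda_c-l_{c,t-1}(x_t)$ if this maximum exceeds $2\beta_t^{1/2}\sigma_{f,t-1}(x_t)$. Otherwise it evaluates $f$. We let it stop if $\mathcal O_t=\emptyset$.

Nguyen et al. (2024) analyse a finite domain. On the cube we take $\beta_t=K_0\log(2t/\delta)$, where $\delta\in(0,1)$ and $K_0$ is a sufficiently large constant. Put

$$\alpha=\min\{1,\min_h\nu_h\},\qquad p=1+\frac d{2\alpha},\qquad C_h=\frac8{\log(1+\sigma_h^{-2})},$$

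and let $\gamma_{h,T}$ be the maximum information gain from $T$ evaluations of $h$. App. D proves the next two results.

**Theorem 3.3.** *With probability at least $1-\delta$, if $\mathcal S\neq\emptyset$, then for all $T\ge1$ UCB-D satisfies*

$$N_c(T)\le K(1+\beta_T/\Delta_c^2)^p\qquad\forall c\in\mathcal C\setminus\mathcal A,$$

$$R_T\le\sqrt{T\beta_T\sum_{h\in\{f\}\cup\mathcal A}C_h\gamma_{h,T}}\ +\ 2\beta_T^{1/2}\sum_{c\in\mathcal C\setminus\mathcal A}N_c(T).$$

*If moreover $\mathcal A=\emptyset$, at most $K(1+\beta_T/\Delta^2)^p$ of the inputs $x_1,\dots,x_T$ are infeasible.*

By Theorem 3.1, the factor $|\mathcal F|$ in the leading term of Nguyen et al. (2024) can therefore be replaced by $\min\{|\mathcal F|,d+1\}$. It can be replaced by $2$ when the constraints are rough. When the objective is rough, the constraints leave the leading term altogether.

**Corollary 3.4.** *Let $f$ be rough. There is a deterministic $K_\delta$ such that, with probability at least $1-2\delta$, if $\mathcal S\neq\emptyset$, then for all $T\ge1$*

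$$\sum_{c\in\mathcal C}N_c(T)+\#\{t\le T:\ x_t\notin\mathcal S\}\le K_\delta\log^p(2T),$$

$$R_T\le\sqrt{C_fT\beta_T\gamma_{f,T}}+K_\delta\log^{p+1/2}(2T).$$

*On the same event, the cumulative violation $\sum_{t\le T}\max_c(\lambda_c-c(x_t))_+$ is at most $K_\delta\log^{p+1/2}(2T)$. If the constraints are also rough, $K_\delta$ is at most polynomial in $1/\delta$.*

No margin is assumed, and the algorithm does not need to know the gaps.

### 3.4 Function Query with a Smooth Objective

App. E shows that no algorithm can extend Corollary 3.4 to a smooth objective.

**Theorem 3.5.** *Let $f$ be smooth and let $c\in\mathcal C$. Take $a=1$ if $c$ is smooth, and any $a\in(0,\nu_c)$ otherwise. There is $\kappa>0$ such that, for every algorithm and all integers $T,n\ge1$,*

$$\Pr\Big\{\mathcal S\neq\emptyset\ \text{ and }\ \big[N_c(T)>n\ \text{ or }\ R_T\ge\kappa\,T\,n^{-1/(2a)}\big]\Big\}\ge\kappa .$$

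Hence, for any $b>0$, attaining regret $O(T^{1-b})$ with high probability requires polynomially many evaluations of $c$ with probability bounded away from zero.

## 4 An Exact Exponent

The exponent in Theorem 3.2 is not explicit. For the exponential kernel on an interval, App. F determines it.

**Theorem 4.1.** *Let $d=1$, $\mathcal C=\{c\}$ and $\nu_f=\nu_c=1/2$. As $\eta\downarrow0$,*

$$\Pr\{\Delta\le\eta\}\ \asymp\ \Pr\{\mathcal S\neq\emptyset,\ c(x^*)-\lambda_c\le\eta\}\ \asymp\ \eta^{1/3}.$$

The slack thus has no atom at zero, but it is small much more often than a variable with bounded density would be. The exponent arises because the planar path $(f,c)$ must avoid the quadrant of feasible values that beat $f^*$. The calculation is related to the study of Brownian cone points (Evans, 1985).

## 5 Conclusion

Under independent GP priors, a rough objective leaves every constraint inactive, and a rough constraint can only be active alone. This determines when a decoupled algorithm can almost dispense with constraint evaluations. It also matters for modeling: choosing a Matérn-$1/2$ prior for the objective assigns probability zero to any binding constraint.

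Our results do not cover the borderline $\nu=1$ or dependent priors. We have not optimized the exponents $p$ and $\theta$ in general, and we do not claim that the leading GP-UCB term is optimal.

## A Local Modifications of Gaussian Processes

### A.1 Standard Facts and Notation

We use Dudley's entropy bound, the Borell–TIS inequality, and the following facts (Adler and Taylor, 2007; Bogachev, 1998).

**Regularity.** For $\nu_h<2$, let $a_h\in(0,1)$ be the fractional part of $\nu_h$. Put $Dh=h$ if $h$ is rough and $Dh=\nabla h$ otherwise. Then

$$\mathbb E|Dh(x)-Dh(y)|^2\le K|x-y|^{2a_h},$$

and $Dh$ is locally Hölder of every order below $a_h$. If $\nu_h\ge2$, then $\nabla h$ is locally Hölder of every order below $1$. For smooth $h$, the variables $h(x)$ and $\nabla h(x)$ are independent and nondegenerate.

**Support.** The spectral densities are everywhere positive. Hence each $h$ has full support in $C(\mathcal X)$, and in $C^1(\mathcal X)$ if it is smooth.

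**Shifts.** Let $H=\bigoplus_hH_h$ be the direct sum of the RKHSs. For a Matérn kernel, $\|u\|^2\asymp\int(1+|\omega|^2)^{\nu_h+d/2}|\hat u(\omega)|^2d\omega$. To $\Phi\in H$ corresponds a measurable linear functional $\xi(\Phi)\sim\mathcal N(0,\|\Phi\|^2)$ of the sample paths. Adding $u\in H$ to the paths changes $\xi(\Phi)$ by $\langle\Phi,u\rangle$. The Cameron–Martin formula states that

$$\Pr(E+\Phi)=\mathbb E\big[\mathbb 1_E\,e^{-\xi(\Phi)-\|\Phi\|^2/2}\big].\tag{1}$$

We call a realization of $(h)_{h\in\mathcal F}$ a *problem*, and work with the completed law. Primes denote quantities after a shift.

**Scales.** For $k\ge1$ let $\rho_k=2^{-k}$ and $Z_k=\mathcal X\cap(\rho_k/d)\mathbb Z^d$. Let $z_k(x)\in Z_k$ be obtained by rounding each coordinate of $x$ down. Then $|x-z_k(x)|\le\rho_k$, and $z_n(x)$ determines $z_1(x),\dots,z_n(x)$.

For $\nu_h<2$ and $\phi\in C_c^\infty(\mathbb R^d)$, define the bump

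$$\phi^h_{k,z}\triangleq\rho_k^{\nu_h}\,\phi\big((\cdot-z)/\rho_k\big)\in H_h\subset H .$$

We fix two such profiles with values in $[0,1]$:

- $\chi$ equals $1$ on $\{|x|\le2\}$ and $0$ on $\{|x|\ge3\}$;
- $\psi$ equals $1$ on $\{2\le|x|\le3\}$ and $0$ on $\{|x|\le1\}$.

A *score* is a family $(Y_{k,z})_{k\ge1,z\in Z_k}$ given by a fixed finite sum of terms

$$\rho_k^{-a_h}\operatorname{osc}_{B(z,R\rho_k)}Dh\qquad\text{or}\qquad|\xi(\phi^h_{k,z})|.$$

Here $\nu_h<2$, the radius $R$ and profile $\phi$ are fixed, and $\operatorname{osc}_Ug=\sup_{x,y\in U}|g(x)-g(y)|$. Each $Y_{k,z}$ is a seminorm of the paths. We write $Y_{k,z}[u]$ for its value at $u\in H$.

### A.2 Three Lemmas

The point $x^*$ depends on the paths, so we need control at all points simultaneously.

**Lemma A.1.** *Fix a score, a profile $\phi$, and $h$ with $\nu_h<2$.*

*(a) For some $\epsilon>0$, we have $\|\phi^h_{k,z}\|\le K$ and $Y_{j,z'}[\phi^h_{k,z}]\le K2^{-\epsilon|j-k|}$ for all $j,k,z,z'$.*

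*(b) There is $M_0\ge1$ such that, for every $n\ge1$, the following holds with probability at least $1-e^{-n}$. Every $x\in\mathcal X$ satisfies $Y_{k,z_k(x)}\le M_0$ for at least half of the levels $k\in\{1,\dots,n\}$.*

*In particular, almost surely every $x\in\mathcal X$ has infinitely many such levels.*

*Proof.* Let $\Omega_0=\{|\omega|\le1\}$ and $\Omega_j=\{2^{j-1}<|\omega|\le2^j\}$. For $u\in H$, let $b_j(u)$ be the norm of its part with frequencies in $\Omega_j$. Thus $\sum_jb_j(u)^2=\|u\|^2$. By scaling and the rapid decay of $\hat\phi$,

$$b_j(\phi^h_{k,z})\le K2^{(j-k)(\nu_h+d)}\sup_{\omega\in\Omega_j}|\hat\phi(\rho_k\omega)|\le K2^{-|j-k|}.\tag{2}$$

For the $h$-component $u_h$ of $u$, Cauchy–Schwarz gives $\int_{\Omega_j}|\hat u_h|\le K2^{-j\nu_h}b_j(u)$. Fourier inversion then gives

$$\operatorname{osc}_{B(z,R\rho_k)}Du_h\le K\sum_j2^{-ja_h}\min\{1,2^{j-k}\}\,b_j(u).$$

Also $|\langle\phi^h_{k,z},u\rangle|\le\sum_jb_j(\phi^h_{k,z})\,b_j(u)$. Let $\epsilon\le1/2$ be the least of the numbers $a_h$ and $1-a_h$ appearing in the score. These bounds show that

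$$Y_{k,z}[u]\le K\sum_j2^{-\epsilon|j-k|}\,b_j(u).\tag{3}$$

Equations (2) and (3) prove (a).

For (b), fix a sequence $z_1,\dots,z_n$ and let $\Sigma=\sum_{k\le n}Y_{k,z_k}$. Dudley's bound and (a) give $\mathbb E\Sigma\le Kn$. By (3), Young's convolution inequality and Cauchy–Schwarz, $\Sigma[u]\le K\sqrt n\,\|u\|$. Thus $\Sigma$ is a supremum of centered jointly Gaussian variables with variances at most $Kn$. Borell–TIS yields

$$\Pr\{\Sigma>Kn+sn\}\le e^{-s^2n/K}.$$

There are at most $(d2^n+1)^d$ sequences of the form $(z_k(x))_{k\le n}$. For a large constant $M_0$, a union bound shows that all of them have $\Sigma\le M_0n/2$, with probability at least $1-e^{-n}$. This implies (b). The last assertion follows from Borel–Cantelli. ∎

From now on, we also treat the *faces* $x_i\ge0$ and $1-x_i\ge0$ as deterministic smooth constraints, with threshold $0$ and smoothness $\infty$.

**Lemma A.2.** *Fix $L,a>0$ and a set $G$ of constraints. For $k\ge1$ and $z\in Z_k$, let $E_{k,z}$ be an event and let $\Phi_{k,z}\in H$ be deterministic. Suppose that $\|\Phi_{k,z}\|\le L$, and that $|\xi(\Phi_{k,z})|\le L$ on $E_{k,z}$. Suppose also that each problem in $E_{k,z}+\Phi_{k,z}$ is feasible, and that each of its optimal solutions $y$ satisfies*

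$$|y-z|\le L\rho_k,\qquad L^{-1}\rho_k^a\le\sum_{c\in G}(c'(y)-\lambda_c)\le L\rho_k^a.\tag{4}$$

*Then, with $K$ depending only on $L,a,d$,*

$$\sum_{k,z}\Pr(E_{k,z})\le K\Pr\Big(\bigcup_{k,z}(E_{k,z}+\Phi_{k,z})\Big).$$

*In particular, almost surely only finitely many $E_{k,z}$ occur.*

*Proof.* Fix a feasible problem and one of its optimal solutions $y$. The second condition in (4) leaves boundedly many choices of $k$. For each of them, the first leaves boundedly many choices of $z$. So the shifted events have bounded overlap. By (1), $\Pr(E_{k,z})\le e^{L+L^2/2}\Pr(E_{k,z}+\Phi_{k,z})$. Summing proves the lemma. ∎

The last lemma is a standard covering argument of Bulinskaya type (Azaïs and Wschebor, 2009).

**Lemma A.3.** *Let $U\subset\mathbb R^n$ be compact and let $V:U\to\mathbb R^m$ be random. Suppose that the vectors $V(u)$ have uniformly bounded densities. If each $V_i$ is almost surely Hölder of order $\alpha_i$ and $\sum_i\alpha_i>n$, then almost surely $V$ has no zero.*

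*Proof.* Cover $U$ by $O(\rho^{-n})$ balls of radius $\rho$ centered in $U$. If the Hölder constants are at most $L$, a zero forces $|V_i(u)|\le L\rho^{\alpha_i}$ for all $i$ at some center $u$. This has probability $O(\rho^{\sum_i\alpha_i-n})$. Let $\rho\to0$, and then let $L\to\infty$. ∎

## B Proof of Theorem 3.1

Let $\mathcal B$ consist of $f$, the active constraints and the active faces. We first prove:

> **Claim.** Almost surely, if $\mathcal B$ contains a rough function $g$, then $\mathcal B\subseteq\{f,g\}$.

There are finitely many possibilities, so fix the value of $\mathcal B$, a rough $g\in\mathcal B$, and a member $c\in\mathcal B\setminus\{f,g\}$. We show that this value of $\mathcal B$ has probability zero.

Call a nonempty set $G\subseteq\mathcal B$ of smooth functions *balanced* if $\sum_{h\in G}m_h\nabla h(x^*)=0$ for some weights $m_h>0$. Call $G$ *flat* if it is a single rough function, or if it is balanced and has a member with $\nu_h<2$. The *leader* of a flat set is a member of least smoothness. We normalize its weight to $1$ and put

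$$L_G(y)\triangleq\sum_{h\in G}m_h\big(h(y)-h(x^*)\big).$$

Below, $\rho$ abbreviates $\rho_k$.

**Case 1. The set $\mathcal B\setminus\{g\}$ contains a flat set.**

Together with $\{g\}$, this gives two disjoint flat sets. Label them $G_1,G_2$ so that $f\notin G_2$. Let $g_1,g_2$ be their leaders, with smoothness $\nu_1,\nu_2$.

Fix these sets, their leaders and an integer $M\ge1$. Let $E_{k,z}$ be the event that:

- the optimum $x^*$ is unique, has the prescribed $\mathcal B$, and satisfies $z_k(x^*)=z$;
- for some weights in $[1/M,M]$ with $m_{g_1}=m_{g_2}=1$, we have $|L_{G_i}|\le M\rho^{\nu_i}$ on $B(z,3\rho)$ for $i=1,2$;
- $|\xi(\psi^{g_1}_{k,z})|\le M$ and $|\xi(\chi^{g_2}_{k,z})|\le M$.

Almost every problem in Case 1 belongs to infinitely many $E_{k,z}$, for some choice of the parameters. To see this, apply Lemma A.1 to the score containing, for all $h$ with $\nu_h<2$, the oscillation term with $R=3$ and the terms for $\psi$ and $\chi$. For a rough singleton, the score bounds $L_{G_i}$ directly. For a balanced set, $\nabla L_{G_i}(x^*)=0$, so on $B(z,3\rho)$

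$$|L_{G_i}|\le4\rho\sum_{h\in G_i}m_h\operatorname{osc}_{B(z,3\rho)}\nabla h .$$

Along the levels supplied by the lemma, each oscillation is $O(\rho^{\nu_i-1})$. This follows from the score if $\nu_h<2$, and from Hölder continuity if $\nu_h\ge2$.

Now shift a problem in $E_{k,z}$ by

$$\Phi_{k,z}=-2M\psi^{g_1}_{k,z}+2M\chi^{g_2}_{k,z}.$$

The point $x^*$ remains feasible and keeps its objective value. Hence any new optimum $y$ satisfies $h'(y)\ge h(x^*)$ for every $h\in\mathcal B$.

If $|y-z|\ge3\rho$, no function has increased at $y$. Then $y$ was already feasible and optimal, contradicting uniqueness. If $2\rho\le|y-z|<3\rho$, we obtain the contradiction

$$0\le\sum_{h\in G_1}m_h\big(h'(y)-h(x^*)\big)=L_{G_1}(y)-2M\rho^{\nu_1}<0.$$

Therefore $|y-z|<2\rho$, and

$$\sum_{h\in G_2}m_h\big(h'(y)-\lambda_h\big)=L_{G_2}(y)+2M\rho^{\nu_2}\in[M\rho^{\nu_2},\,3M\rho^{\nu_2}].$$

All summands are nonnegative, so the unweighted sum lies in $[\rho^{\nu_2},3M^2\rho^{\nu_2}]$. This is (4), and Lemma A.2 shows that almost surely only finitely many $E_{k,z}$ occur. There are countably many choices of the parameters, so Case 1 has probability zero.

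**Case 2. The set $\mathcal B\setminus\{g\}$ contains a balanced set $G$ with all $\nu_h\ge2$.**

Gradients of active faces are linearly independent. Hence $G_0=G\cap\mathcal F$ has $s\ge1$ members. Let $Q$ be the subset of $\mathcal X$ on which the faces in $G$ are active. It is a cube of some dimension $q$. Write $\nabla_Q$ for the gradient along $Q$.

For $x\in Q$ and $m$ in the probability simplex on $G_0$, define

$$V(x,m)=\Big(\sum_{h\in G_0}m_h\nabla_Qh(x),\ \ \big(h(x)-\lambda_h\big)_{h\in(G_0\cup\{g\})\setminus\{f\}}\Big).$$

In Case 2 this map has a zero. Its parameter space has dimension $q+s-1$. Its densities are uniformly bounded, by independence and because $\sum_hm_h^2\ge1/s$.

The map has at least $q+s$ coordinates. Each is Hölder of every order below $1$, except possibly the coordinate for $g$, which has a positive order. The orders can thus be chosen to sum to more than $q+s-1$. By Lemma A.3, Case 2 has probability zero.

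**Case 3. Neither Case 1 nor Case 2 holds.**

All members of $\mathcal B\setminus\{g\}$ are now smooth, and $0$ is outside the convex hull of their gradients at $x^*$. By separation, rational approximation and scaling, some $v\in\mathbb Z^d$ satisfies

$$\nabla h(x^*)\cdot v\ge4|\nabla h(x^*)|+1\qquad\forall h\in\mathcal B\setminus\{g\}.\tag{5}$$

Fix $v$ and an integer $M\ge1$. Put $U=B(z+\rho v,3\rho)$ and $\phi=\chi(\cdot-v)$. Let $E_{k,z}$ be the event that:

- the optimum $x^*$ is unique, has the prescribed $\mathcal B$, and satisfies $z_k(x^*)=z$;
- on $U$, all constraints and faces outside $\mathcal B$ hold, and $\rho/2\le h-h(x^*)\le M\rho$ for all $h\in\mathcal B\setminus\{g\}$;
- $|g(z+\rho v)-g(x^*)|\le M\rho^{\nu_g}$ and $|\xi(\phi^g_{k,z})|\le M$.

When $z=z_k(x^*)$, each point of $U$ has the form $x^*+\rho v+w$ with $|w|\le4\rho$. By (5), differentiability and continuity, the second condition holds for all large $k$ if $M$ is large. Lemma A.1, applied to each of the countably many $v$, gives the third condition infinitely often. So almost every problem in Case 3 belongs to infinitely many $E_{k,z}$, for some $v$ and $M$.

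Shift by $\Phi_{k,z}=2M\phi^g_{k,z}$. The center of $U$ is then feasible, and its objective value exceeds $f(x^*)$. This holds whether $g$ is the objective or a constraint. Nothing changes outside $U$, so every new optimum $y$ lies in $U$. There $\rho/2\le c'(y)-\lambda_c\le M\rho$. Lemma A.2 applies with $G=\{c\}$ and $a=1$, so Case 3 has probability zero. This proves the claim.

**Parts (i) and (ii).** Taking $g=f$ in the claim proves (i). If $f$ is smooth and a rough constraint is active, the claim gives the second alternative in (ii). Otherwise all active constraints are smooth. By Lemma A.3, almost surely no $d+1$ smooth constraints meet their thresholds at a common point. This proves (ii).

**Part (iii).** We use independence and full support. In each construction, every constraint outside the desired set is required to exceed its threshold throughout $\mathcal X$. This already gives $\mathcal A=\emptyset$ with positive probability.

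Let $f$ be smooth. To obtain $\mathcal A=\{c\}$, require

$$\partial_1f>1\text{ on }\mathcal X,\qquad c(0)>\lambda_c,\qquad c<\lambda_c-1\text{ on }\{x\in\mathcal X:x_1\ge1/2\}.\tag{6}$$

The problem is feasible and $x_1^*<1/2$. If $c$ were inactive, a small step along $e_1$ would improve the objective.

Finally, let $c_1,\dots,c_s$ be smooth with $s\le d$. Require $f$ to be sufficiently $C^1$-close to $x_1+\dots+x_s$, and each $c_i$ to be sufficiently $C^1$-close to $\lambda_{c_i}+1/2-x_i$. The origin is feasible. Suppose that some $c_j$ is inactive, and put

$$v=e_j-\frac1{2s}\sum_{i:\,c_i\in\mathcal A}e_i .$$

A small step along $v$ stays in $\mathcal X$, since $x_j^*<1$ and $x_i^*$ is close to $1/2$ for active $c_i$. It strictly increases $f$ and every active constraint, contradicting optimality. Hence $\mathcal A=\{c_1,\dots,c_s\}$. ∎

## C Proof of Theorem 3.2

Fix $c\in\mathcal C$. Call $x$ *$k$-critical* if

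$$x\in\mathcal S,\qquad f(x)\ge f^*-\rho_k^{\nu_f},\qquad c(x)\le\lambda_c+\rho_k^{\nu_c}.$$

Such a point is also $j$-critical for all $j\le k$. We first show that, uniformly in the thresholds,

$$\Pr\{\text{an $n$-critical point exists}\}\le K\rho_n^\theta.\tag{7}$$

**Counting usable levels.** Put $\bar\chi=\chi(\cdot/2)$ and use the score

$$Y_{k,z}=\sum_{h\in\{f,c\}}\rho_k^{-\nu_h}\operatorname{osc}_{B(z,6\rho_k)}h+|\xi(\chi^f_{k,z})|+|\xi(\bar\chi^c_{k,z})|.$$

Let $M$ be its constant $M_0$ from Lemma A.1. With $\tau(s)=\min\{1,(2-s)_+\}$, define

$$w_k(x)=\max_{z\in Z_k}\tau\Big(\frac{|x-z|}{\rho_k}\Big)\,\tau\Big(\frac{Y_{k,z}}M\Big),\qquad W_k=\sum_{j=1}^kw_j,$$

$$\Lambda=\sup\{W_k(x):\ k\ge1,\ x\text{ is $k$-critical}\},$$

where $W_0=0$ and $\sup\emptyset=0$. Each $w_k$ takes values in $[0,1]$ and is $\rho_k^{-1}$-Lipschitz. By Lemma A.1(b), $W_n\ge n/2$ on $\mathcal X$ with probability at least $1-e^{-n}$. So (7) follows if $\Lambda$ has an exponential tail.

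Fix an integer $s\ge0$. On $\{\Lambda>s\}$, let $k$ be the least level at which some $k$-critical $x$ has $W_k(x)>s$. Minimality gives $W_{k-1}(x)\le s$, so $w_k(x)>0$. Writing $\rho=\rho_k$, there is therefore $z\in Z_k$ with

$$|x-z|<2\rho,\qquad Y_{k,z}<2M.$$

Let $E_{k,z}$ be the event that $k$ is this least level and that these inequalities hold for some such $x$. These events cover $\{\Lambda>s\}$.

**The modification.** Shift by $\Phi_{k,z}=(2M+2)(\chi^f_{k,z}+\bar\chi^c_{k,z})$. The point $x$ remains feasible. Every $y\in\mathcal S'$ with $|y-z|\ge3\rho$ satisfies

$$f'(y)=f(y)\le f(x)+2M\rho^{\nu_f}=f'(x)-2\rho^{\nu_f}.\tag{8}$$

Inside $B(z,6\rho)$ this follows from the score. Outside that ball, $y$ was already feasible, so $f(y)\le f^*\le f(x)+\rho^{\nu_f}$. For $|y-z|<3\rho$, the score gives

$$2\rho^{\nu_c}\le c'(y)-\lambda_c\le(4M+3)\rho^{\nu_c},\qquad f'(y)\le f'(x)+2M\rho^{\nu_f}.\tag{9}$$

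Equations (8) and (9) verify (4) with $G=\{c\}$. They also show that the shifted problem has no $k$-critical point.

**The value of $\Lambda'$.** By Lemma A.1(a), the shift changes every $W_j(y)$ by at most a constant $K_1$.

Let $y$ be $j$-critical after the shift, so that $j<k$. If $|y-z|\ge6\rho$, then $y$ was already $j$-critical, because the optimal value has not decreased. Thus $W_j(y)\le s$. Otherwise $|y-x|<8\rho$, and

$$W_j(y)\le W_{k-1}(x)+8\rho\sum_{i<k}\rho_i^{-1}\le s+8.$$

Hence $\Lambda'\le s+8+K_1$.

For a lower bound, choose an integer $k_0$ with $2^{k_0\min(\nu_f,\nu_c)}\ge4M+3$. If $k>k_0$, then (8) and (9) show that $x$ is $(k-k_0)$-critical after the shift. This gives $\Lambda'>s-k_0-K_1$. If $k\le k_0$, the same inequality holds because $s<k\le k_0$.

So $s-b<\Lambda'\le s+b$ for a constant integer $b$.

**The tail bound.** Put $q(s)=\Pr\{\Lambda>s\}$. Lemma A.2 gives

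$$q(s+b)\le q(s)\le K\big(q(s-b)-q(s+b)\big).$$

Thus $q(s+b)\le\frac K{K+1}q(s-b)$, and $q$ decays exponentially. None of the constants involves the thresholds, which proves (7).

**From critical points to gaps.** We may assume $\eta\le1/4$. Choose $n$ with $2\eta\le\rho_n<4\eta$. Lower every threshold by $\eta$, and apply (7) to each constraint of this relaxed problem.

Suppose $\mathcal S\neq\emptyset$. Outside an event of probability $K\eta^\theta$, every feasible, $\eta$-optimal point $x$ of the relaxed problem has $c(x)>\lambda_c+\eta$ for all $c\in\mathcal C$. In particular, the relaxed optimum lies in $\mathcal S$, so the two optimal values agree. Every $x$ with $r(x)\le\eta$ is then feasible and $\eta$-optimal for the relaxed problem. Therefore $\Delta>\eta$. ∎

## D Proofs of Theorem 3.3 and Corollary 3.4

The argument combines uniform GP confidence bounds (cf. Lederer et al., 2019) with the usual gap-dependent counting of bandit queries (Auer et al., 2002). Note that $\mathbb E(h(x)-h(y))^2\le K|x-y|^{2\alpha}$ for every $h\in\mathcal F$.

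**Confidence bounds on the cube.** Given the history, $h-\mu_{h,t-1}$ is a centered GP whose increment variances are at most those of the prior. Its covariance operator on $H_h$ is

$$\Big(I+\sigma_h^{-2}\sum_{i<t:\,h_i=h}k_h(\cdot,x_i)\otimes k_h(\cdot,x_i)\Big)^{-1}\succeq(1+t/\sigma_h^2)^{-1}I.$$

Hence $\sigma^2_{h,t-1}\ge1/(Kt)$. The process $(h-\mu_{h,t-1})/\sigma_{h,t-1}$ therefore has unit variance and $L^2$ increments at most $K\sqrt t\,|x-y|^\alpha$.

By Dudley's bound, its expected supremum norm is at most $K\sqrt{\log(2t)}$. For large $K_0$, Borell–TIS shows that this norm exceeds $\beta_t^{1/2}$ with probability at most $\delta/(2|\mathcal F|t^2)$. So, with probability at least $1-\delta$,

$$l_{h,t-1}\le h\le u_{h,t-1}\quad\text{on }\mathcal X,\text{ for all }h\text{ and }t.$$

We work on this event and assume $\mathcal S\neq\emptyset$.

**Counting uncertain evaluations.** For $\eta\in(0,1]$,

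$$\#\{t:\ h_t=h,\ \sigma_{h,t-1}(x_t)\ge\eta\}\le K\eta^{-2p}.\tag{10}$$

To prove this, partition $\mathcal X$ into at most $K\eta^{-d/\alpha}$ cells within which $\mathbb E(h(x)-h(y))^2\le\eta^2/4$. For any fixed design, the average of $n$ observations in a cell predicts $h$ at any point of that cell with mean squared error at most $\eta^2/4+\sigma_h^2/n$. The posterior variance depends only on the design and is no larger. Each cell thus contributes at most $\lceil2\sigma_h^2/\eta^2\rceil$ iterations to (10).

**Function queries.** Put $\varepsilon_t=2\beta_t^{1/2}\sigma_{h_t,t-1}(x_t)$. Since $x^*,x_t\in\mathcal O_t$,

$$f^*-f(x_t)\le2\beta_t^{1/2}\sigma_{f,t-1}(x_t),$$

$$\lambda_c-c(x_t)\le\lambda_c-l_{c,t-1}(x_t)\le2\beta_t^{1/2}\sigma_{c,t-1}(x_t).$$

The choice of $h_t$ then gives $r(x_t)\le\varepsilon_t$, as in Nguyen et al. (2024).

If $h_t=c$, both $\lambda_c$ and $c(x_t)$ lie in $[l_{c,t-1}(x_t),u_{c,t-1}(x_t)]$, an interval of length $\varepsilon_t$. Hence $\Delta_c\le\varepsilon_t$. Applying (10) with $\eta=\min\{1,\Delta_c/(2\beta_T^{1/2})\}$ proves the bound on $N_c(T)$.

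If $x_t$ violates a constraint $c$, then $|c(x_t)-\lambda_c|\le r(x_t)$. So $\Delta\le r(x_t)\le\varepsilon_t$. Applying (10) to every $h$ bounds the number of infeasible inputs.

**Regret.** Lemmas 5.3 and 5.4 of Srinivas et al. (2010) give

$$4\sum_{t\le T:\,h_t=h}\sigma^2_{h,t-1}(x_t)\le C_h\gamma_{h,T}.$$

Apply Cauchy–Schwarz to the iterations with $h_t\in\{f\}\cup\mathcal A$. For the others, use $\varepsilon_t\le2\beta_T^{1/2}$. This proves Theorem 3.3.

If $f$ is rough, Theorem 3.1 gives $\Delta>0$ almost surely. Choose a deterministic $\eta_\delta>0$ with $\Pr\{\Delta\le\eta_\delta\}\le\delta$, and substitute it into Theorem 3.3. Each infeasible input has violation at most $2\beta_T^{1/2}$. When all functions are rough, Theorem 3.2 permits $\eta_\delta=(\delta/K)^{1/\theta}$. This proves Corollary 3.4. ∎

## E Proof of Theorem 3.5

Let $E$ be the event that (6) holds, that all other constraints hold throughout $\mathcal X$, and that $c$ is $a$-Hölder on $\mathcal X$ with constant $L$. For large $L\ge1$, this event has probability $q>0$.

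Let $u\in H_c$ be a multiple of $k_c(\cdot,0)$ with $u\ge2$ on $\mathcal X$. For a small constant $\kappa_0\le1/2$, put

$$\eta=\kappa_0n^{-1/2},\qquad\varepsilon=(\eta/L)^{1/a}\le\eta.$$

Fix a problem $\mathbf h\in E$, and let $\mathbf h'$ be obtained by replacing $c$ with $c'=c+\eta u$. Both problems are feasible.

**No input is good for both problems.** Suppose $r(x)<\varepsilon$. Then $c(x)>\lambda_c-\eta$, so $x_1<1/2$ and $y=x+\varepsilon e_1\in\mathcal X$. Moreover,

$$c'(y)\ge c(x)-L\varepsilon^a+2\eta>\lambda_c,\qquad f(y)\ge f(x)+\varepsilon.$$

Thus $r'(x)\ge\varepsilon$. Every sequence of $T$ inputs therefore has $R_T+R_T'\ge\varepsilon T$.

**The problems are hard to distinguish.** Call a run *successful* if $N_c(T)\le n$ and its regret is below $\varepsilon T/2$. Let $\pi(\mathbf h)$ be the probability of an unsuccessful run on a feasible problem, and set $\pi=0$ on infeasible problems.

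Stop the transcript at time $T$, or just before the $(n+1)$-st evaluation of $c$ if that comes first. The Kullback–Leibler divergence between its laws under $\mathbf h$ and $\mathbf h'$ is at most $n\eta^2\|u\|_\infty^2/(2\sigma_c^2)$. For small $\kappa_0$, Pinsker's inequality bounds their total variation distance by $1/2$. The two sets of successful transcripts are disjoint, so

$$\pi(\mathbf h)+\pi(\mathbf h')\ge1/2 .$$

Shifting by $\eta u$ changes the prior by at most $\eta\|u\|/2$ in total variation. This is at most $q/4$ for small $\kappa_0$. Integrating over $E$ gives $q/2\le2\,\mathbb E\pi+q/4$, so $\mathbb E\pi\ge q/8$. The theorem follows with $\kappa=\min\{q/8,\ (\kappa_0/L)^{1/a}/2\}$. ∎

## F Proof of Theorem 4.1

Rescaling $f$, $c$ and $\lambda_c$ by positive constants changes the gap and the slack by bounded factors. We may thus assume that each function is a stationary solution of $dh=-\kappa_hh\,dx+dW_h$, with $W_h$ a standard Brownian motion.

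Let $\mathbb Q$ be the measure under which $Z=(f,c)$ has a Lebesgue-distributed initial value and planar Brownian increments. By Girsanov's theorem and Itô's formula, the prior has $\mathbb Q$-density proportional to

$$\prod_{h\in\{f,c\}}\exp\Big(-\frac{\kappa_h}2\big(h(0)^2+h(1)^2\big)-\frac{\kappa_h^2}2\int_0^1h^2\Big).$$

This density is at most $Ke^{-\kappa_ff(0)^2/2}$. It is bounded below on any uniformly bounded set of paths.

Let $W$ be planar Brownian motion from the origin, and let $\tau_a$ be its hitting time of $(a,\infty)^2$. The complement of this quadrant is a wedge of angle $3\pi/2$. We use the estimates

$$\Pr\{\tau_a>t\}\asymp\min\{1,(a^2/t)^{1/3}\},\qquad\Pr\Big\{\sup_{s\le\tau_a}|W_s|\ge R\Big\}\le K(a/R)^{2/3}.\tag{11}$$

The first is the classical exit-time estimate for a wedge (Spitzer, 1958; DeBlassie, 1987). The second follows by mapping the wedge to a half-plane with $\zeta\mapsto\zeta^{2/3}$.

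By monotonicity, it suffices to consider $\eta=n^{-1/2}$ for large integers $n$. For $0\le i<n$, write $I_i=[t,t']=[i/n,(i+1)/n]$. The *outer paths* are $Z(t-\cdot)-Z(t)$ on $[0,t]$ and $Z(t'+\cdot)-Z(t')$ on $[0,1-t']$. Under $\mathbb Q$, these two paths and the increments on $I_i$ are independent Brownian motions. Given all increments, $(f(0),c(t))$ is Lebesgue-distributed.

**Upper bound.** Suppose that $x\in I_i$ satisfies $r(x)\le\eta$ and $|c(x)-\lambda_c|\le\eta$. Let $V\eta$ be the larger of the oscillations of $f$ and $c$ on $I_i$. Under $\mathbb Q$, the law of $V$ does not depend on $n$ and has all moments.

We have $|c(t)-\lambda_c|\le(1+V)\eta$. Both outer paths avoid $((1+V)\eta,\infty)^2$, since a visit would give a feasible point with objective value above $f^*$. Integrating over $f(0)$ and $c(t)$, and using (11),

$$\Pr\{\Delta\le\eta\}\le K\eta\,\mathbb E(1+V)^{7/3}\sum_{i=0}^{n-1}(i+1)^{-1/3}(n-i)^{-1/3}\le K\eta\,n^{1/3}=K\eta^{1/3}.$$

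**Lower bound.** For a large constant $R$, subtracting the two estimates in (11) gives

$$\Pr\Big\{\tau_\eta>1,\ \sup_{s\le1}|W_s|<R\Big\}\ge\eta^{2/3}/K.$$

Let $F_i$ be the event that:

- $|f(0)|\le1$ and $c(t)\in(\lambda_c-2\eta,\lambda_c-\eta)$;
- both coordinates of $Z-Z(t)$ stay in $[-4\eta,4\eta]$ on $I_i$, exceed $3\eta$ at its midpoint, and are negative at $t'$;
- both outer paths avoid $(\eta,\infty)^2$ and stay within distance $R$ of the origin.

By Brownian scaling, the second condition has constant positive probability. The paths in $F_i$ are uniformly bounded, so $\Pr(F_i)\ge\eta\cdot\eta^{4/3}/K$.

On $F_i$, the midpoint of $I_i$ is feasible and has objective value above $f(t)+3\eta$. Any feasible $y$ outside the interior of $I_i$ has $c(y)>c(t)+\eta>c(t')+\eta$. The avoidance condition then gives $f(y)\le f(t)+\eta$.

Thus $x^*$ lies in the interior of $I_i$, and $c(x^*)-\lambda_c\le3\eta$. In particular, the events $F_i$ are disjoint, and

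$$\Pr\{\mathcal S\neq\emptyset,\ c(x^*)-\lambda_c\le3\eta\}\ge n\,\eta^{7/3}/K=\eta^{1/3}/K.$$

Since $\Delta\le c(x^*)-\lambda_c$ on $\{\mathcal S\neq\emptyset\}$, the two bounds prove the theorem. ∎
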